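\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Pra}{\mathrm{Pr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\x}{\mathsf{x}}
\newcommand{\bfm}{\mathbf{m}}
\DeclareMathOperator{\dive}{div}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[prop]{Remark}

\begin{document}

\title{Exceptional Prandtl numbers for the approximate controllability\\ of the linearized Boussinesq system in planar domains}
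\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Boussinesq system, linearized at rest, in bounded planar domains of class $C^\infty$ with no-slip walls. The only control is the boundary temperature. In a periodic channel, Le Balc'h proved approximate controllability of the nonzero Fourier modes for Prandtl numbers larger than one, outside a countable set which depends on the channel. We ask whether such a set can be chosen independently of the geometry. We prove that there is a single countable set of Prandtl numbers, not containing $1$, outside which the system is approximately controllable in \emph{every} smooth bounded simply connected domain, from the whole boundary or from a suitably placed, arbitrarily short arc. This set is necessarily dense, and there is no such set for the family of periodic channels. We also prove, without simple connectedness, that no Prandtl number is exceptional if the heated part of the wall is not real analytic. The proofs show that a failure of the Fattorini criterion forces the heated wall to be analytic and, when the whole boundary of a simply connected domain is heated, makes the Prandtl number a critical value of a ratio of Stokes eigenvalues with respect to the shape. We conclude by a Sard type argument.
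\end{abstract}
\small
\tableofcontents
\normalsize

\section{Introduction}

Let $\Omega\subset\R^2$ be a \emph{smooth domain}, by which we always mean a bounded connected open set of class $C^\infty$, and let $\Gamma$ be a nonempty open subset of $\partial\Omega$. The domain contains an incompressible fluid with velocity $u$, pressure $p$ and temperature $\theta$, on which we act only by heating or cooling the wall $\Gamma$. In the Boussinesq approximation,
\begin{equation*}
\partial_t u+(u\cdot\nabla)u-\nu\Delta u+\nabla p=\theta e_2,\qquad \dive u=0,\qquad \partial_t\theta+u\cdot\nabla\theta-\alpha\Delta\theta=0,
\end{equation*}
where $e_2=(0,1)^T$, $\nu>0$ is the viscosity and $\alpha>0$ is the thermal diffusivity. Linearizing at the state of rest, we get the control system
\begin{equation}
\label{eq:lin}
\left\{
\begin{array}{ll}
\partial_t u-\nu\Delta u+\nabla p=\theta e_2,\quad \dive u=0&\text{in }(0,T)\times\Omega,\\
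\partial_t\theta-\alpha\Delta\theta=0&\text{in }(0,T)\times\Omega,\\
u=0,\quad\theta=h1_\Gamma&\text{on }(0,T)\times\partial\Omega,\\
(u,\theta)(0,\cdot)=(u_0,\theta_0)&\text{in }\Omega,
\end{array}
\right.
\end{equation}
with \emph{state} $(u,\theta)$ and scalar \emph{control} $h$. Its approximate controllability depends on $\nu$ and $\alpha$ only through the \emph{Prandtl number} $\Pra=\nu/\alpha$.

Le Balc'h \cite{LB19} studied \eqref{eq:lin} in the periodic channel $\T\times(0,L)$, where $\T=\R/2\pi\mathbb Z$, heated through the upper wall. He proved that the states with zero mean in $x_1$ are approximately controllable for every $\Pra>1$ outside a countable set. This set is built from the Stokes eigenvalues, so it moves with $L$. The Prandtl number, however, is a property of the fluid alone. This suggests the following question.
\begin{center}
\emph{Can the exceptional Prandtl numbers be confined to one countable set,\\ independent of the container?}
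\end{center}
There are uncountably many shapes, so their exceptional sets could well fill intervals. For channels this does happen: every $\Pra\neq1$ is exceptional for some width. Our main result, Theorem \ref{th:main}, is that the answer is positive for the whole class of simply connected smooth domains.

The mechanism is as follows. When the whole wall of such a domain is heated, controllability fails exactly when $\Pra=b/a$, where $a\neq b$ are Stokes eigenvalues with eigenfunctions that exert the same shear stress on the wall. By the formulas of Hadamard and Rellich, this stress determines the first variation of the logarithm of the eigenvalue. Hence $b/a$ is stationary under deformations of the domain, and an exceptional Prandtl number cannot move with the shape. To deduce countability, we show that all the domains concerned are analytic, and that they form countably many finite-dimensional analytic families.

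\section{Main results}

\subsection{Functional framework}

Let $n$ be the outward unit normal. We set
\begin{equation*}
\mathbf V_n^0(\Omega)=\{u\in L^2(\Omega)^2\ ;\ \dive u=0,\ u\cdot n=0\text{ on }\partial\Omega\},\qquad \mathbf X=\mathbf V_n^0(\Omega)\times L^2(\Omega),
\end{equation*}
and we denote by $\mathbb P$ the Leray projection onto $\mathbf V_n^0(\Omega)$. The operator
\begin{equation*}
A(u,\theta)=\big(\nu\mathbb P\Delta u+\mathbb P(\theta e_2),\ \alpha\Delta\theta\big),\qquad D(A)=\mathbf X\cap\big(H^2(\Omega)\cap H^1_0(\Omega)\big)^3,
\end{equation*}
is a bounded perturbation of a negative self-adjoint operator with compact resolvent. So it has compact resolvent and generates an analytic semigroup. Its adjoint is
\begin{equation*}
A^*(\psi,\xi)=(\nu\mathbb P\Delta\psi,\ \alpha\Delta\xi+\psi_2),\qquad D(A^*)=D(A).
\end{equation*}
The \emph{Stokes eigenvalues} of $\Omega$ are those of $-\mathbb P\Delta$ with Dirichlet conditions.

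For $(u_0,\theta_0)\in\mathbf X$ and $h\in C_c^\infty((0,T)\times\Gamma)$, the system \eqref{eq:lin} has a unique solution in $C([0,T];\mathbf X)$. It is \emph{approximately controllable in time $T$} if, for every initial state, the final states obtained with such controls are dense in $\mathbf X$. By Proposition \ref{prop:fattorini} below, this property depends only on $\Omega$, $\Gamma$ and $\Pra$. We can thus define the sets of \emph{exceptional Prandtl numbers}
\begin{equation*}
\cN(\Omega,\Gamma)=\{\Pra>0\ ;\ \eqref{eq:lin}\text{ is not approximately controllable}\},\qquad \cN(\Omega)=\cN(\Omega,\partial\Omega).
\end{equation*}

\subsection{Approximate controllability of the linearized system}

The first theorem answers the question of the introduction.

\begin{theo}
\label{th:main}
There exists a countable set $\mathcal P\subset(0,+\infty)\setminus\{1\}$ with the following property. If $\nu/\alpha\notin\mathcal P$, then for every simply connected smooth domain $\Omega$ and every $T>0$, the system \eqref{eq:lin} with $\Gamma=\partial\Omega$ is approximately controllable in time $T$.

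Moreover, each such domain has a boundary point $x_\Omega$, depending only on $\Omega$, such that the same conclusion holds whenever $\Gamma$ contains $x_\Omega$. If $\partial\Omega$ is real analytic, it holds for every nonempty open $\Gamma$.
\end{theo}

It rests on two other results. We say that $\Gamma$ is \emph{real analytic} if $\partial\Omega$ is a regular real analytic curve near each point of $\Gamma$.

\begin{theo}
\label{th:analytic}
Let $\Omega$ be a smooth domain, simply connected or not. If $\Gamma$ is not real analytic, then \eqref{eq:lin} is approximately controllable for all $\nu,\alpha,T>0$.
\end{theo}

\begin{theo}
\label{th:shear}
Let $\Omega$ be a simply connected smooth domain. Then $\cN(\Omega)$ is the set of the ratios $b/a$, where $a\neq b$ are Stokes eigenvalues which have eigenfunctions $\psi^a,\psi^b$ such that $\partial_n\psi^a=\partial_n\psi^b$ on $\partial\Omega$.
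\end{theo}

\begin{rmk}
These statements call for a few comments.
\begin{itemize}
\item We take for $\mathcal P$ the union of the sets $\cN(\Omega)$ over all simply connected smooth domains, which is the smallest possible choice. It is dense, because the exceptional set of a disc is dense, see Proposition \ref{prop:examples}. It is not explicit, and $1$ is the only specific number that we show to be outside it.
\item The analogue of Theorem \ref{th:main} for periodic channels is false, even if both walls are heated and the zero mode is removed, see again Proposition \ref{prop:examples}. So the dependence on $L$ in \cite{LB19} cannot be avoided.
\item Theorem \ref{th:analytic} replaces a genericity assumption by a condition that can be read on the wall. For instance, if $\partial\Omega$ contains a straight segment, it is enough to heat any neighbourhood of a point where the straight part ends.
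\item By Theorem \ref{th:shear}, the set $\cN(\Omega)$ of a simply connected smooth domain is invariant under $\Pra\mapsto1/\Pra$, although $\nu$ and $\alpha$ play different roles in \eqref{eq:lin}. It is also independent of the direction of gravity.
\end{itemize}
\end{rmk}

In physical terms, and within the linear model, all fluids but countably many can be steered by wall heating, whatever the shape of the smooth simply connected container.

\section{Proof of the approximate controllability}

\subsection{The Fattorini criterion}

We first reduce the problem to a stationary one. This is the criterion of \cite{Fat66,BT14}, whose proof is short for a triangular system.

\begin{prop}
\label{prop:fattorini}
The system \eqref{eq:lin} fails to be approximately controllable in time $T$ if and only if there exist $a,b>0$ with $b/a=\Pra$, and real functions $\psi,p,\xi$, smooth on $\overline\Omega$, such that $\psi\not\equiv0$ and
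\begin{equation}
\label{eq:F}
\left\{
\begin{array}{ll}
(\Delta+a)\psi=\nabla p,\quad\dive\psi=0,\quad(\Delta+b)\xi=\psi_2&\text{in }\Omega,\\
\psi=0,\quad\xi=0&\text{on }\partial\Omega,\\
\partial_n\xi=0&\text{on }\Gamma.
\end{array}
\right.
\end{equation}
\end{prop}

\begin{proof}
For $\Phi\in\mathbf X$, write $e^{tA^*}\Phi=(\psi(t),\xi(t))$. We have
\begin{equation}
\label{eq:duality}
\langle(u,\theta)(T),\Phi\rangle=\langle(u_0,\theta_0),e^{TA^*}\Phi\rangle-\alpha\int_0^T\!\!\int_\Gamma h(t)\,\partial_n\xi(T-t).
\end{equation}
By analyticity in time, approximate controllability is therefore equivalent to $\mathbf N=\{0\}$, where $\mathbf N$ is the space of the $\Phi$ such that $\partial_n\xi(t)=0$ on $\Gamma$ for all $t>0$.

We complexify the spaces. Since $\mathbf N$ is closed and invariant under the semigroup, and the resolvent set is connected, $\mathbf N$ is invariant under the resolvent of $A^*$. So it is invariant under the spectral projections, which have finite rank. Suppose that all these projections annihilate some $\Phi$. The first component of the resolvent is the Stokes resolvent, so the first component of $\Phi$ is zero. The resolvent then acts on $\Phi$ as that of $\alpha\Delta$, so $\Phi=0$. Hence $\mathbf N\neq\{0\}$ if and only if $\mathbf N$ contains an eigenvector $(\psi,\xi)$ of $A^*$.

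Such an eigenvector has $\psi\not\equiv0$, since otherwise $\xi=0$ by uniqueness for the Cauchy problem. So the eigenvalue is $-\nu a$, where $a$ is a Stokes eigenvalue. Replacing $\xi$ by $-\alpha\xi$ and taking the real or the imaginary part gives \eqref{eq:F}. Conversely, a solution of \eqref{eq:F} gives the eigenvector $(\psi,-\xi/\alpha)\in\mathbf N$.
\end{proof}

\subsection{Spectral analysis: proof of Theorem \ref{th:shear}}

In this part we rewrite \eqref{eq:F} with scalar potentials. We set $\nabla^\perp=(-\partial_2,\partial_1)$.

\begin{lem}
\label{lem:potentials}
Let $(\psi,p,\xi)$ solve \eqref{eq:F}. Let $U\subset\Omega$ be a simply connected smooth domain, and let $\gamma$ be a nonempty connected open subset of $\partial U$ contained in $\Gamma$. There exist real functions $\phi,w,\omega\in C^\infty(\overline U)$ such that $\psi=\nabla^\perp\phi$ in $U$ and
\begin{equation}
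\label{eq:pot}
\left\{
\begin{array}{ll}
(\Delta+b)w=\phi,\quad(\Delta+a)\phi=\omega,\quad\Delta\omega=0&\text{in }U,\\
w=\phi=0,\quad\nabla w=\nabla\phi=0&\text{on }\gamma.
\end{array}
\right.
\end{equation}
\end{lem}

\begin{proof}
Let $\phi$ be the stream function of $\psi$ which vanishes on $\gamma$, and set $\omega=(\Delta+a)\phi$. The curl of the Stokes equation gives $\Delta\omega=0$. Let $k=\sqrt b$. Since $(\Delta+b)\xi=\partial_1\phi$, the form
\begin{equation*}
e^{-ikx_2}\big[(\partial_2\xi+ik\xi)\,dx_1+(\phi-\partial_1\xi)\,dx_2\big]
\end{equation*}
is closed. It vanishes on $\gamma$, so it has a primitive which vanishes on $\gamma$. We write this primitive as $e^{-ikx_2}(w_2+ikw)$, with $w$ and $w_2$ real. Identifying real and imaginary parts, we find
\begin{equation*}
\partial_1w=\xi,\qquad\partial_2w=w_2,\qquad\partial_2w_2+bw=\phi-\partial_1\xi .
\end{equation*}
This gives all the required properties of $w$.
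\end{proof}

When \eqref{eq:pot} holds, the functions $\phi_c=\phi+(a-c)w$, $c\in\R$, have zero Cauchy data on $\gamma$ and satisfy
\begin{equation}
\label{eq:phic}
(\Delta+c)\phi_c=\omega-(c-a)(c-b)w.
\end{equation}
This motivates a definition. Let $\Omega$ be a simply connected smooth domain, let $\omega\in C^\infty(\overline\Omega)$ be a nonzero real harmonic function, and let $a,b>0$. We call $(\Omega,\omega,a,b)$ \emph{resonant} if $a\neq b$ and if, for both $c=a$ and $c=b$, there is a real $\phi_c\in C^\infty(\overline\Omega)$ such that
\begin{equation}
\label{eq:res}
(\Delta+c)\phi_c=\omega\ \text{ in }\Omega,\qquad\phi_c=\partial_n\phi_c=0\ \text{ on }\partial\Omega.
\end{equation}
In this case \eqref{eq:pot} holds with $U=\Omega$, $\gamma=\partial\Omega$, $\phi=\phi_a$ and $w=(\phi_a-\phi_b)/(b-a)$.

Theorem \ref{th:shear} follows from Proposition \ref{prop:fattorini} and the next result.

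\begin{prop}
\label{prop:equiv}
Let $\Omega$ be a simply connected smooth domain, $\Gamma=\partial\Omega$ and $a,b>0$. The following properties are equivalent.
\begin{enumerate}
\item[(i)] The system \eqref{eq:F} has a solution with $\psi\not\equiv0$.
\item[(ii)] The quadruple $(\Omega,\omega,a,b)$ is resonant for some $\omega$.
\item[(iii)] The numbers $a,b$ are distinct Stokes eigenvalues, with eigenfunctions such that $\partial_n\psi^a=\partial_n\psi^b$ on $\partial\Omega$.
\end{enumerate}
\end{prop}

\begin{proof}
Assume (i), and apply Lemma \ref{lem:potentials} with $U=\Omega$ and $\gamma=\partial\Omega$. If $a=b$, then
\begin{equation*}
\int_\Omega|\psi|^2=-\int_\Omega\phi\,\Delta\phi=-\int_\Omega(\Delta+a)w\,\Delta\phi=-\int_\Omega w\,\Delta\omega=0,
\end{equation*}
which is excluded. Moreover $\omega\not\equiv0$, since otherwise $\phi=0$ by uniqueness for the Cauchy problem. So \eqref{eq:phic} gives (ii).

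Next, the Stokes eigenfunctions with eigenvalue $c$ are the fields $\psi^c=\nabla^\perp\phi_c$, where $\phi_c\not\equiv0$ has zero Cauchy data on $\partial\Omega$ and $\omega_c=(\Delta+c)\phi_c$ is harmonic. On $\partial\Omega$ we have $\nabla^2\phi_c=\omega_c\,n\otimes n$, that is, $\partial_n\psi^c=\omega_c\,n^\perp$. By the maximum principle, $\partial_n\psi^a=\partial_n\psi^b$ is thus equivalent to $\omega_a=\omega_b$ in $\Omega$. Hence (ii) and (iii) are equivalent.

Finally, if they hold, then $(\Delta+b)(\phi_a-\phi_b)=(b-a)\phi_a$. So \eqref{eq:F} is solved by
\begin{equation}
\label{eq:xi}
\psi=\psi^a,\qquad\xi=\frac{\partial_1(\phi_a-\phi_b)}{b-a}=\frac{\psi_2^a-\psi_2^b}{b-a},
\end{equation}
which proves (i).
\end{proof}

We will use the following classical consequence of Rellich's lemma.

\begin{lem}
\label{lem:rellich}
Let $\Omega$ be a simply connected smooth domain, $c>0$ and $s\in\R$. Let $f\in H^s(\R^2)$ be supported in $\overline\Omega$, with a Fourier transform vanishing on the circle of radius $\sqrt c$. Then $f=(\Delta+c)\varphi$ for some $\varphi\in H^{s+2}(\R^2)$ supported in $\overline\Omega$.
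\end{lem}

\begin{proof}
The outgoing solution $\varphi\in H^{s+2}_{\mathrm{loc}}(\R^2)$ has zero far field pattern. By Rellich's lemma \cite{CK13}, it vanishes near infinity. By analyticity, it vanishes in the connected set $\R^2\setminus\overline\Omega$.
\end{proof}

By this lemma with $s=0$ and elliptic regularity in one direction, and by Green's formula in the other, \eqref{eq:res} has a solution if and only if
\begin{equation}
\label{eq:fourier}
\int_\Omega\omega(x)\,e^{i\sqrt c\,\eta\cdot x}\,dx=0\qquad\text{for all }\eta\in\mathbb S^1 .
\end{equation}
We can now give the two examples announced above.

\begin{prop}
\label{prop:examples}
If $\Omega$ is a disc, then $\cN(\Omega)$ is dense in $(0,+\infty)$. For every $\Pra\neq1$, there exists $L>0$ such that \eqref{eq:lin}, posed in $\T\times(0,L)$ with both walls heated, is not approximately controllable among the states with zero mean in $x_1$.
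\end{prop}

\begin{proof}
By scaling, we may take the unit disc. For $\omega=1$, the condition \eqref{eq:fourier} reads $J_1(\sqrt c)=0$. So $\cN(\Omega)$ contains $(j_m/j_k)^2$ for all $m\neq k$, where $j_m\sim m\pi$ are the positive zeros of the Bessel function $J_1$. These ratios are dense.

In the channel, set $\ell=L/2$ and $y=x_2-\ell$. For $m\geq1$, let $s_m\in((m-\frac12)\pi,m\pi)$ be the unique root in this interval of $s\tan s=-\ell\tanh\ell$. It depends continuously on $\ell$. With $c_m=1+s_m^2/\ell^2$, the function
\begin{equation*}
\phi_{c_m}=\frac{\cos x_1}{c_m}\left(\frac{\cosh y}{\cosh\ell}-\frac{\cos(s_my/\ell)}{\cos s_m}\right)
\end{equation*}
solves \eqref{eq:res} with $\omega=\cos x_1\cosh y/\cosh\ell$, whose harmonic conjugate is periodic. For $m\geq2$ and $\{a,b\}=\{c_1,c_m\}$, the formula \eqref{eq:xi} therefore gives a solution of \eqref{eq:F} with zero mean in $x_1$. By \eqref{eq:duality}, it prevents approximate controllability. Finally, the ratio $c_m/c_1=(\ell^2+s_m^2)/(\ell^2+s_1^2)$ tends to $m^2$ as $\ell\to0$ and to $1$ as $\ell\to+\infty$, so it takes every value in $(1,m^2)$.
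\end{proof}

\subsection{A Volterra system on the heated wall}

Here we turn \eqref{eq:pot} into two integral equations along $\gamma$ with holomorphic right-hand sides. We use the complex Riemann function, following Vekua \cite{Vek67} and Lewy \cite{Lew59}. The case $a=b$ is allowed.

We identify $\R^2$ with $\C$, we write $\partial=\frac12(\partial_1-i\partial_2)$, and we translate the domain so that $0\in\gamma$. The function $g=\partial\omega$ is holomorphic in $U$. On $\gamma$, we define
\begin{equation*}
S=\bar z,\qquad q=\omega\,\frac{d\bar z}{dz},\qquad(\cI f)(z)=\int_0^zf(\zeta)\,d\zeta,
\end{equation*}
where the derivative and the integral are taken along $\gamma$. If $\gamma$ is a closed curve, we work on its universal cover. We introduce the polynomials and the coefficients
\begin{equation*}
m_k(g,S,q)=g\,\frac{S^{k+1}}{(k+1)!}+q\,\frac{S^k}{k!},\qquad\kappa_{0,k}=\frac{a^k}{4^k},\qquad\kappa_{1,k}=\frac1{4^k}\sum_{l=0}^ka^lb^{k-l},\qquad k\geq0,
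\end{equation*}
and we set
\begin{equation}
\label{eq:defM}
\cM_j(S,q)=m_j+\sum_{k\geq1}\kappa_{j,k}\,\cI^km_{k+j},\qquad j=0,1.
\end{equation}
Since $|\kappa_{j,k}|\leq C^k$, the factorials in $m_k$ make these series converge locally uniformly with all their derivatives.

\begin{prop}
\label{prop:volterra}
If \eqref{eq:pot} holds, there exist $\beta_0,\beta_1\in C^\infty(\overline U)$, holomorphic in $U$, such that
\begin{equation}
\label{eq:volterra}
\cM_0(S,q)=\beta_0,\qquad\cM_1(S,q)=\beta_1\qquad\text{on }\gamma.
\end{equation}
\end{prop}

\begin{proof}
For $c>0$, the function $v_c=\omega-c\phi_c$ has the same Cauchy data as $\omega$ on $\gamma$. By \eqref{eq:phic}, it satisfies $(\Delta+c)v_c=c(c-a)(c-b)w$. The function
\begin{equation*}
\mathcal R_c(z,\zeta)=\sum_{k\geq0}\Big(\frac c4\Big)^k\frac{(z-\zeta)^k\,\bar\zeta^k}{(k!)^2}
\end{equation*}
solves $(\Delta_\zeta+c)\mathcal R_c=0$. Consider the form in the variable $\zeta\in\overline U$
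\begin{equation*}
\varpi_{c,z}=\mathcal R_c\,\partial v_c\,d\zeta+v_c\,\partial_{\bar\zeta}\mathcal R_c\,d\bar\zeta,\qquad\text{for which}\qquad d\varpi_{c,z}=\tfrac14\,c(c-a)(c-b)\,w\,\mathcal R_c\,d\bar\zeta\wedge d\zeta .
\end{equation*}
It is closed for $c\in\{a,b\}$, so $\mathcal G_c(z)=\int_0^z\varpi_{c,z}$ is well defined and smooth on $\overline U$. The coefficients of $\varpi_{c,z}$ are holomorphic in $z$, and the coefficient of $d\bar\zeta$ vanishes at $\zeta=z$. Hence $\mathcal G_c$ is holomorphic in $U$. If $a=b$, the same argument applies to the form $\partial_c\varpi_{c,z}|_{c=a}$, which is then closed too.

For $z\in\gamma$ and any $c$, we integrate along $\gamma$, where $v_c=\omega$ and $\partial v_c=g$. Cauchy's formula for iterated primitives gives
\begin{equation*}
\int_0^z\varpi_{c,z}=\cI g+\frac c4\,\cI^2B_c,\qquad\text{where}\qquad B_c=\sum_{k\geq0}\Big(\frac c4\Big)^k\cI^km_k .
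\end{equation*}
Differentiating twice along $\gamma$, we see that $B_a$ and $B_b$ are traces of holomorphic functions, smooth on $\overline U$. If $a=b$, so is $\partial_cB_c|_{c=a}$. It remains to observe that $\cM_0=B_a$, and that $\frac14\cI\cM_1$ equals $(B_a-B_b)/(a-b)$ if $a\neq b$ and $\partial_cB_c|_{c=a}$ if $a=b$.
\end{proof}

We record two algebraic facts, in which $g$ is held fixed:
\begin{equation}
\label{eq:algebra}
\det\frac{\partial(m_0,m_1)}{\partial(S,q)}=-q,\qquad dm_k=\frac{S^{k-1}}{(k-1)!}\,dm_1-(k-1)\frac{S^k}{k!}\,dm_0\quad(k\geq1).
\end{equation}
The first one says that the system \eqref{eq:volterra} degenerates where $\omega$ vanishes. The second one says that the $m_k$ still have bounded derivatives with respect to $(m_0,m_1)$ near such points.

\subsection{Analyticity of the heated wall: proof of Theorem \ref{th:analytic}}

Assume that \eqref{eq:F} has a solution with $\psi\not\equiv0$, and let the origin be any point of $\Gamma$. By Proposition \ref{prop:fattorini}, it suffices to prove that $\partial\Omega$ is analytic near $0$.

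We choose a small simply connected smooth domain $U\subset\Omega$ whose boundary contains an arc $\gamma\subset\Gamma$ around $0$, and we apply Lemma \ref{lem:potentials} and Proposition \ref{prop:volterra}. Let $Z$ be a conformal map from the upper half-plane onto $U$ with $Z(0)=0$. By the Kellogg--Warschawski theorem \cite[Section 3.3]{Pom92}, $Z$ is smooth up to the real axis and $Z'$ does not vanish there. We regard all functions as functions of $\tau=Z^{-1}(z)$. Thus $S=\overline Z$ and $q=\omega\,\overline{Z'}/Z'$ for small real $\tau$, and $\cI f(\tau)=\int_0^\tau f(s)Z'(s)\,ds$.

Let $D_r=\{|\tau|\leq r,\ \mathrm{Im}\,\tau\geq0\}$, and let $\cA_r$ be the space of functions continuous on $D_r$ and holomorphic inside. The operators $\cI$ and $\cM_j$ also act on $\cA_r$, by integration along segments. We will prove that
\begin{equation}
\label{eq:claim}
\text{for small }r,\text{ the function }S|_{[-r,r]}\text{ extends to an element of }\cA_r.
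\end{equation}
This is enough. Indeed, the formula $Z(\tau)=\overline{S(\bar\tau)}$ then extends $Z$ holomorphically across the real axis, and $Z'(0)\neq0$.

A function is called \emph{flat} if it is $O(|\tau|^N)$ at $0$ for every $N$. The Taylor series of an element of $\cA_r\cap C^\infty(D_r)$, such as $g$, contains only powers of $\tau$. So its order of vanishing at $0$ is the same on $[-r,r]$ and on $D_r$. Below, the constants do not depend on the small number $r$.

\begin{lem}
\label{lem:picard}
\emph{(i)} If $q$ vanishes to a finite order $l\geq0$ at $0$, then \eqref{eq:claim} holds.

\emph{(ii)} If $q$ is flat and $g$ vanishes to a finite order $l\geq0$ at $0$, then for small $r$ there exists $\hat S\in\cA_r$ such that $\hat S(0)=0$ and $\cM_0(\hat S,0)=\beta_0$ on $D_r$.
\end{lem}

\begin{proof}
We treat both cases together. In case (i), we set $Y=(S,q)$ and $\bfm=(m_0,m_1)$, and the index $j$ takes the values $0,1$. In case (ii), we replace $q$ by $0$ in all the $m_k$, we set $Y=S$ and $\bfm=m_0$, and $j=0$.

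Let $N=2l+1$, and let $\tilde Y$ be the Taylor polynomial of degree $N$ of $Y$ at $0$. We write $\tilde m_k=m_k(g,\tilde Y)$ and $\tilde\bfm=\bfm(g,\tilde Y)$. The residual $f_j=\beta_j-\cM_j(\tilde Y)$ belongs to $\cA_r\cap C^\infty(D_r)$. By \eqref{eq:volterra}, it is $O(|\tau|^{N+1})$ on $[-r,r]$, hence on $D_r$.

The Jacobian determinant of $\bfm(g,\cdot)$ is $-q$ in case (i) and $g$ in case (ii). At the point $\tilde Y(\tau)$, $\tau\in D_r$, its modulus is at least $|\tau|^l/C$, and the derivatives of $\bfm(g,\cdot)$ are bounded nearby. By the inverse function theorem, there is $\varepsilon>0$ such that, for $\tau\in D_r\setminus\{0\}$, the map $\bfm(g(\tau),\cdot)$ is biholomorphic from the ball $B(\tilde Y(\tau),\varepsilon|\tau|^l)$ onto a set containing $B(\tilde\bfm(\tau),\varepsilon^2|\tau|^{2l})$. For $|y|\leq|\tau|^N$, let $\Psi(\tau,y)$ be the preimage of $\tilde\bfm(\tau)+y$. Locally, it is a holomorphic function of $g(\tau)$ and $\tilde\bfm(\tau)+y$, and
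\begin{equation*}
|\Psi(\tau,y)-\tilde Y(\tau)|\leq C|\tau|^{-l}|y|\leq C|\tau|.
\end{equation*}
In particular, its component $S$ has modulus at most $1$. We set
\begin{equation*}
F_k(\tau,y)=m_k\big(g(\tau),\Psi(\tau,y)\big)-\tilde m_k(\tau).
\end{equation*}
Then $F_k(\tau,0)=0$, and $F_k$ is $2$-Lipschitz in $y$, uniformly in $k$ and $\tau$. This follows from \eqref{eq:algebra} in case (i), and from $dm_k=(S^k/k!)\,dm_0$ in case (ii).

For the function $\tau\mapsto\Psi(\tau,y(\tau))$, the equations $\cM_j=\beta_j$ read
\begin{equation}
\label{eq:fixed}
y_j=f_j-\sum_{k\geq1}\kappa_{j,k}\,\cI^k\big[F_{k+j}(\cdot,y)\big].
\end{equation}
For the norm $\|y\|=\sup|\tau|^{-N}|y(\tau)|$, we have $\|f_j\|\leq Cr$ and $\|\cI\|\leq Cr$. So, for small $r$, the right-hand side of \eqref{eq:fixed} is a contraction of the closed unit ball. This holds both among functions with components in $\cA_r$ and among continuous functions on $[-r,r]$. The fixed point in the first space gives a solution $\hat Y=\Psi(\cdot,y)$ with components in $\cA_r$ and $\hat Y(0)=Y(0)$. This proves (ii).

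In case (i), we have $|Y-\tilde Y|\leq C|\tau|^{N+1}$ on $[-r,r]$. So $y^\sharp=\bfm(g,Y)-\tilde\bfm$ lies in the unit ball of the second space, and $Y=\Psi(\cdot,y^\sharp)$. By \eqref{eq:volterra}, $y^\sharp$ solves \eqref{eq:fixed}. Uniqueness gives $Y=\hat Y$ on $[-r,r]$.
\end{proof}

We now prove \eqref{eq:claim} by distinguishing three cases.

\medskip
\textit{Case 1: $q$ is not flat.} This is Lemma \ref{lem:picard} (i).

\medskip
\textit{Case 2: $q$ is flat and $g$ vanishes to a finite order $l$.} Let $\hat S$ be given by Lemma \ref{lem:picard} (ii). We show that $\hat S=S$ by studying its defect in the second equation,
\begin{equation*}
W=\cM_1(\hat S,0)-\beta_1\in\cA_r.
\end{equation*}
On $[-r,r]$, we set
\begin{equation*}
\delta=\hat S-S,\qquad\lambda_1=g\delta-q,\qquad\lambda_2=g\delta^2,\qquad\Lambda(\tau)=\Big|\int_0^\tau(|\lambda_1|+|\lambda_2|)\,ds\Big|.
\end{equation*}
We may assume that $|S|,|\hat S|\leq1$. Taylor's formula gives
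\begin{equation*}
m_k(g,\hat S,0)-m_k(g,S,q)=\frac{S^k}{k!}\lambda_1+\rho_k\lambda_2,\qquad\text{with }\rho_0=0,\quad\rho_1=\tfrac12,\quad|\rho_k|\leq1 .
\end{equation*}
So the integral terms in $\cM_j(\hat S,0)-\cM_j(S,q)$ are $O(\Lambda)$. This difference is $0$ for $j=0$ and $W$ for $j=1$. Therefore
\begin{equation*}
\lambda_1=O(\Lambda),\qquad2W=\lambda_2+O(\Lambda),\qquad\frac{q^2}g=\lambda_2-\lambda_1\Big(\delta+\frac qg\Big)=\lambda_2+O(\Lambda),
\end{equation*}
where the last estimate uses that $q/g$ is bounded.

We apply Gronwall's lemma twice. First, $|\lambda_1|+|\lambda_2|\leq|q^2/g|+C\Lambda$, so $\Lambda$ and $W$ are flat on $[-r,r]$. Secondly, $|\lambda_1|+|\lambda_2|\leq2|W|+C\Lambda$, so
\begin{equation}
\label{eq:W}
\Lambda(\tau)+\Big|2W(\tau)-\frac{q^2}g(\tau)\Big|\leq C\Big|\int_0^\tau|W|\,ds\Big|,\qquad\tau\in[-r,r].
\end{equation}

We now use the fact that $\omega$ is real. We have $q^2/g=\tau^{-l}\omega^2\mu$, where $\mu=\tau^l\,\overline{Z'}^{\,2}/(gZ'^2)$ is smooth and does not vanish near $0$. Extend $-\arg\mu$ to a smooth compactly supported function on $\R$. The Schwarz integral of this extension gives a function $\chi\in\cA_r$, fixed from now on, such that $e^\chi\mu$ is real on $[-r,r]$.

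For $k\geq1$, set $W_k=\tau^{-k}e^\chi W$. This function is bounded on $\partial D_r\setminus\{0\}$ and grows at most polynomially at $0$. By the Phragm\'en--Lindel\"of principle, it is bounded in $D_r$. Since this is true for all $k$, we have $W_k\in\cA_r$. Cauchy's theorem on $D_r$ and \eqref{eq:W} give respectively
\begin{equation*}
\Big|\int_{-r}^rW_k^2\,d\tau\Big|\leq Cr^{-2k},\qquad|\mathrm{Im}\,W_k(\tau)|\leq C|\tau|^{-k}\Big|\int_0^\tau|W|\,ds\Big|\leq C\int_{-r}^r|W_k|\,ds,
\end{equation*}
for $\tau\in[-r,r]$, with constants independent of $k$. Since $|W_k|^2=\mathrm{Re}(W_k^2)+2(\mathrm{Im}\,W_k)^2$, we obtain
\begin{equation*}
\int_{-r}^r|W_k|^2\,d\tau\leq Cr^{-2k}+Cr^2\int_{-r}^r|W_k|^2\,d\tau .
\end{equation*}
We fix $r$ small enough to absorb the last term. Then $\int_{-r}^r(r/\tau)^{2k}|W|^2\,d\tau$ stays bounded as $k\to+\infty$, so $W=0$ on $[-r,r]$. By \eqref{eq:W}, $\Lambda=0$. Hence $g\delta^2=0$ and $S=\hat S$, which is \eqref{eq:claim}.

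\medskip
\textit{Case 3: $q$ and $g$ are both flat.} We show that this case does not occur. Since $\omega(0)=0$ and $\partial\omega=g$, all the derivatives of the real function $\omega$ vanish at $0$. The equation $(\Delta+a)\phi=\omega$ and the zero Cauchy data of $\phi$ on $\gamma$ then show, by induction on the number of normal derivatives, that all the derivatives of $\phi$ vanish at $0$.

We use the strong unique continuation theorem of Alessandrini, Rosset and Vessella \cite[Corollary 2.3]{ARV19}, in the case of a constant bending stiffness. It concerns the plate equation
\begin{equation}
\label{eq:plate}
\dive\dive\big((1-\sigma)\nabla^2\phi+\sigma\,\Delta\phi\,I_2\big)=0
\end{equation}
in a planar domain, where the Poisson coefficient $\sigma$ is of class $C^4$ and takes its values in a compact subset of $(-1,\frac12)$. It states that if $\phi=\partial_n\phi=0$ on a smooth boundary arc, and if $\phi$ vanishes to infinite order at a point of this arc, then $\phi=0$ near this point.

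The matrix $\Delta\phi\,I_2-\nabla^2\phi$ is divergence free and has trace $\Delta\phi$. So, for $\sigma=a|x|^2/2$, the left-hand side of \eqref{eq:plate} equals $\Delta^2\phi+a\Delta\phi=\Delta\omega=0$. This $\sigma$ is admissible near the origin, so $\phi=0$ there. As $\psi$ is analytic in $\Omega$, we get $\psi\equiv0$, a contradiction. This ends the proof of Theorem \ref{th:analytic}. \qed

\subsection{Deformation of resonant domains: proof of Theorem \ref{th:main}}

It remains to count the ratios $b/a$ of the resonant quadruples. We first place these quadruples in countably many Hilbert spaces.

Let $\D$ be the unit disc, $R>1$ and $\varrho=1/R$. Let $\mathcal H^k$ be the space of power series $F=\sum_{m\geq0}F_m\tau^m$ such that $\sum(1+m)^{2k}R^{2m}|F_m|^2<+\infty$, and set $F^*(\tau)=\overline{F(1/\bar\tau)}$. We consider the real separable Hilbert space
\begin{equation*}
\mathcal X_R=\{\x=(Z,G,a,b)\in\mathcal H^2\times\mathcal H^1\times\R^2\ ;\ Z(1)=0\}.
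\end{equation*}
With $\x$ we associate
\begin{equation}
\label{eq:coord}
\Omega=Z(\D),\qquad\omega\circ Z=G+\overline G,\qquad g=\frac{G'}{Z'},\qquad S=Z^*,\qquad q=(G+G^*)\frac{S'}{Z'} .
\end{equation}
Let $\mathcal O_R\subset\mathcal X_R$ be the open set where $a,b$ are positive and distinct, $Z$ is injective with $Z'\neq0$ on $\overline\D$, and $q$ has no zero on the circle $|\tau|=\varrho$. For $\x\in\mathcal O_R$, the functions $g,S,q$ are continuous on the annulus $\varrho\leq|\tau|\leq1$ and holomorphic inside. On $|\tau|=1$, they are the functions of Proposition \ref{prop:volterra}. Finally, let $\Sigma_R$ be the set of the $\x\in\mathcal O_R$ such that $(\Omega,\omega,a,b)$ is resonant.

\begin{lem}
\label{lem:cover}
Up to a translation, every resonant quadruple comes from a point of $\Sigma_R$, for some rational $R>1$.
\end{lem}

\begin{proof}
By Proposition \ref{prop:equiv} and Theorem \ref{th:analytic}, $\partial\Omega$ is analytic. The function $\phi_a$ solves the homogeneous Dirichlet problem for $\Delta^2+a\Delta$, so it is analytic up to the boundary \cite{MN57}, and so is $\omega$. Hence a conformal map $Z:\D\to\Omega$ and the corresponding function $G$ are holomorphic near $\overline\D$. The function $q$ is holomorphic near the unit circle, and it is not identically zero because $\omega\not\equiv0$ on $\partial\Omega$. So it has no zero on $|\tau|=1/R$ when $R>1$ is close enough to $1$.
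\end{proof}

The next proposition is the reason why Theorem \ref{th:main} holds.

\begin{prop}
\label{prop:hadamard}
The ratio $b/a$ is constant along every $C^1$ curve of $\mathcal X_R$ contained in $\Sigma_R$.
\end{prop}

\begin{proof}
We denote by a dot the derivative at a given point of the curve, and by $V$ the normal velocity of $\partial\Omega$. For nearby parameters, the functions $\omega$ are harmonic on a fixed neighbourhood of $\overline\Omega$ and depend on the parameter in a $C^1$ way. In particular, $\dot\omega$ is harmonic. Let $c\in\{a,b\}$. Differentiating \eqref{eq:fourier}, we get
\begin{equation}
\label{eq:variation}
\int_\Omega\dot\omega\,v+\int_{\partial\Omega}\omega\,v\,V+\frac{\dot c}{2c}\int_\Omega\omega\,x\cdot\nabla v=0
\end{equation}
for every plane wave $v=e^{i\sqrt c\,\eta\cdot x}$. As a function of $v$, the left-hand side is an element of $H^{-1}(\R^2)$ supported in $\overline\Omega$. By Lemma \ref{lem:rellich}, it equals $(\Delta+c)\varphi$, where $\varphi\in H^1_0(\Omega)$ is extended by zero. So \eqref{eq:variation} holds for every $v\in H^1(\Omega)$ such that $(\Delta+c)v=0$.

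We take $v=\Delta\phi_c=\omega-c\phi_c$. This function solves $(\Delta+c)v=0$ and equals $\omega$ on $\partial\Omega$. By Green's formula, it is orthogonal to harmonic functions, in particular to $\dot\omega$ and to $\dive(\omega x)=2\omega+x\cdot\nabla\omega$. Hence
\begin{equation*}
\int_\Omega\omega\,x\cdot\nabla v=Q,\qquad\text{where}\qquad Q=\int_{\partial\Omega}\omega^2\,x\cdot n .
\end{equation*}
On the other hand, $(\Delta+c)(x\cdot\nabla v)=-2cv$, so
\begin{equation*}
Q=\int_\Omega(\Delta+c)\phi_c\;x\cdot\nabla v=-2c\int_\Omega\phi_c\,\Delta\phi_c=2c\int_\Omega|\nabla\phi_c|^2>0 .
\end{equation*}
Thus \eqref{eq:variation} becomes
\begin{equation*}
\frac{\dot c}c=-\frac2Q\int_{\partial\Omega}\omega^2\,V .
\end{equation*}
The right-hand side is the same for $c=a$ and for $c=b$.
\end{proof}

\begin{rmk}
The multiplier $x\cdot\nabla$ is not periodic in $x_1$. This is why the ratio can vary with the width in Proposition \ref{prop:examples}.
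\end{rmk}

Proposition \ref{prop:hadamard} alone does not give countability, since an uncountable subset of a Hilbert space may contain no curve at all. The Volterra system rules this out.

\begin{prop}
\label{prop:finite}
Near each of its points, $\Sigma_R$ is the zero set of a real analytic function on a finite-dimensional real analytic submanifold of $\mathcal X_R$.
\end{prop}

\begin{proof}
Let $E^k$ be the space of the functions of $\tau=\varrho e^{i\vartheta}$ which belong to $H^k(0,2\pi)$ in the variable $\vartheta$, with no periodicity condition. For $k\geq1$ it is a Banach algebra, and the embedding $E^{k+1}\subset E^k$ is compact. The map $F\mapsto F^*$ is a real-linear isomorphism from $\mathcal H^k$ onto a closed subspace of $E^k$. By \eqref{eq:coord}, the map $\x\mapsto Y(\x)=(S,q)$ is real analytic from $\mathcal O_R$ to $E^2\times E^1$. We write $\bfm=(m_0,m_1)$.

\medskip
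\textit{Step 1: the equation on the inner circle.} For $\x\in\mathcal O_R$, the formula \eqref{eq:defM}, with $\cI f=\int_1^\tau fZ'\,ds$, defines $\cM_j$ on the slit annulus $\{\varrho\leq|\tau|\leq1,\ 0\leq\arg\tau\leq2\pi\}$. It is continuous there and holomorphic inside. If $\x\in\Sigma_R$, Proposition \ref{prop:volterra} gives $\cM_j=\beta_j\circ Z$ on the unit circle, hence on the whole slit annulus. Cauchy's formula for $\beta_j\circ Z$ then yields, for $|\tau|=\varrho$,
\begin{equation}
\label{eq:inner}
m_j(\tau)=\frac1{2\pi i}\int_{|s|=1}\frac{\cM_j(s)}{s-\tau}\,ds-\sum_{k\geq1}\kappa_{j,k}\Big(\int_1^\varrho+\int_\varrho^\tau\Big)\frac{(Z(\tau)-Z(s))^{k-1}}{(k-1)!}\,m_{k+j}(s)Z'(s)\,ds.
\end{equation}
Here $\int_1^\varrho$ is taken along the real segment, and $\int_\varrho^\tau$ along the inner circle.

For any $\x\in\mathcal O_R$ and $Y\in(E^1)^2$, let $\mathcal F(\x,Y)$ be the pair of right-hand sides of \eqref{eq:inner}. In this definition, the $m_k$ are computed from $\x$ on the unit circle and on the segment, and from $g$ and $Y$ on the inner circle. Thus
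\begin{equation}
\label{eq:mF}
\bfm\big(g,Y(\x)\big)=\mathcal F\big(\x,Y(\x)\big)\qquad\text{for }\x\in\Sigma_R .
\end{equation}
For $k=1,2$, the map $\mathcal F$ is real analytic from $\mathcal O_R\times(E^k)^2$ to $(E^{k+1})^2$. Indeed, $Z$, $Z'$ and $g$ are holomorphic in $\D$, so their restrictions to the inner circle depend analytically on $\x$ in $E^3$. The only term containing $Y$ is the integral along the inner circle, which gains one derivative. All the operations involved are bounded real-linear maps, or products and inversions in Banach algebras. The factorials make the series converge normally, also after complexification.

\medskip
\textit{Step 2: a smoothing map.} Fix $\x_0\in\Sigma_R$, with associated functions $g_0$ and $Y_0=Y(\x_0)$. By \eqref{eq:algebra}, the Jacobian determinant of $\bfm(g_0,\cdot)$ at $Y_0$ does not vanish on the inner circle. So the continuous function $Y_0$ is locally a holomorphic function of $g_0$ and $\bfm(g_0,Y_0)$. Using \eqref{eq:mF} twice, we obtain $Y_0\in(E^3)^2$.

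For $k=1,2,3$, the implicit function theorem in $E^k$ gives an analytic map $\Psi_k$, defined near $(g_0,\bfm(g_0,Y_0))$, such that $\Psi_k(g,y)$ is the only solution $Y$ close to $Y_0$ in $(E^k)^2$ of $\bfm(g,Y)=y$. For $\x$ near $\x_0$, we set
\begin{equation*}
\mathcal K_2(\x)=\Psi_2\big(g,\mathcal F(\x,Y(\x))\big),\qquad\mathcal K_3(\x)=\Psi_3\big(g,\mathcal F(\x,\mathcal K_2(\x))\big).
\end{equation*}
The map $\mathcal K_3$ is analytic with values in $(E^3)^2$. If $\x\in\Sigma_R$ is close to $\x_0$, then \eqref{eq:mF} and the uniqueness in $(E^1)^2$ give first $\mathcal K_2(\x)=Y(\x)$, then $\mathcal K_3(\x)=Y(\x)$. So the analytic map $\mathcal E=Y-\mathcal K_3$, with values in $E^2\times E^1$, vanishes on $\Sigma_R$ near $\x_0$.

\medskip
\textit{Step 3: reduction to finite dimension.} The derivative $\mathcal K_3'(\x_0)$ is compact with values in $E^2\times E^1$. So are the terms of $Y'(\x_0)\dot\x$ which involve the restrictions of $\dot G$ and $\dot Z'$ to the inner circle. Hence, up to a compact operator, $\mathcal E'(\x_0)$ is the map
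\begin{equation*}
(\dot Z,\dot G,\dot a,\dot b)\longmapsto\Big(\dot Z^*,\ \frac{S'}{Z'}\,\dot G^*+\frac{G+G^*}{Z'}\,(\dot Z^*)'\Big).
\end{equation*}
Since $q\neq0$ on the inner circle, $S'/Z'$ is invertible in $E^1$. So the norm of this pair controls $\|\dot Z\|_{\mathcal H^2}+\|\dot G\|_{\mathcal H^1}$, and the map has finite-dimensional kernel and closed range. Taken together, these two properties are stable under compact perturbations, so they hold for $\mathcal E'(\x_0)$.

Let $\Pi$ be the orthogonal projection onto the range of $\mathcal E'(\x_0)$. Then $\Pi\mathcal E$ is a submersion at $\x_0$. Its zero set near $\x_0$ is a finite-dimensional real analytic submanifold, which contains $\Sigma_R$ near $\x_0$. By \eqref{eq:fourier}, $\Sigma_R$ is cut out in this submanifold by the real analytic function
\begin{equation*}
\x\longmapsto\sum_{c\in\{a,b\}}\int_{\mathbb S^1}\Big|\int_\D(G+\overline G)\,e^{i\sqrt c\,\eta\cdot Z}\,|Z'|^2\Big|^2d\eta .\qedhere
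\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\mathcal P$ be the union of the sets $\cN(\Omega)$ over all simply connected smooth domains. By Propositions \ref{prop:fattorini} and \ref{prop:equiv}, it is the set of the ratios $b/a$ of all resonant quadruples. In particular, $1\notin\mathcal P$.

A real analytic subset of a finite-dimensional analytic manifold is a locally finite union of connected analytic submanifolds \cite[Section 2]{BM88}. By Propositions \ref{prop:hadamard} and \ref{prop:finite}, the ratio $b/a$ therefore takes finitely many values on some neighbourhood in $\Sigma_R$ of each point of $\Sigma_R$. Since $\mathcal X_R$ is separable, countably many such neighbourhoods cover $\Sigma_R$. Taking the union over rational $R$ and using Lemma \ref{lem:cover}, we conclude that $\mathcal P$ is countable. This proves the first assertion.

For the second one, suppose first that $\partial\Omega$ is not analytic. Let $x_\Omega$ be a point near which it is not an analytic curve. By Theorem \ref{th:analytic}, $\cN(\Omega,\Gamma)$ is empty whenever $x_\Omega\in\Gamma$. Suppose now that $\partial\Omega$ is analytic. For a solution of \eqref{eq:F}, the stream function of $\psi$, and then $\xi$, are analytic up to the boundary \cite{MN57}. So $\partial_n\xi$ vanishes on the whole connected curve $\partial\Omega$. Hence $\cN(\Omega,\Gamma)=\cN(\Omega)\subset\mathcal P$ for every $\Gamma$, and any boundary point can be taken as $x_\Omega$.
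\end{proof}

\section{Perspectives and related references}

\subsection{Controllability of the Boussinesq system with few controls}

The closest earlier work is \cite{LB19}, from which we took the control problem and the use of the Fattorini criterion. Exceptional diffusion ratios had appeared before in \cite{FCGBdT10}: a cascade of two heat equations on an interval, with diffusion ratio $d\neq1$ and one boundary control, is approximately controllable exactly when $\sqrt d$ is irrational. Both works rely on explicit eigenfunctions in a fixed geometry. Shape variations were used to obtain controllability of the Stokes system in generic cylinders in \cite{LZ96}. We are not aware of an earlier result in which one countable set of parameters serves an entire class of domains.

Much more is known when a control acts inside the fluid. Local null-controllability with a reduced number of internal controls was proved in \cite{FCGIP06,Car12}, and with cost $Ce^{C/T}$ in \cite{HS26}. Global approximate controllability by an internal heat source was obtained on the torus in \cite{NR24} and in a channel in \cite{Ris24}. In \cite{LPT22}, a boundary temperature control is combined with an internal force to stabilize unstable equilibria. Our results are linear and qualitative. It would be interesting to know whether a single set of measure zero plays the role of $\mathcal P$ for the null-controllability of \eqref{eq:lin}.

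\subsection{Free boundaries and critical shapes}

By \eqref{eq:pot}, the function $w$ solves $\Delta(\Delta+a)(\Delta+b)w=0$ with four vanishing Cauchy data on $\gamma$, and $\partial_n^4w=\omega$ there. Where $\omega\neq0$, this is a nondegenerate free boundary problem of the kind studied in \cite{KNS79}. Theorem \ref{th:analytic} is thus a relative of the regularity theorems for domains without the Pompeiu property \cite{Wil81} and for non-scattering obstacles \cite{CV23,SS21}. The idea of continuing a free boundary by solving a differential equation in the complex domain is due to Lewy \cite{Lew52}. The specific difficulty here is that $\omega$ is itself unknown and may vanish on the wall, a priori to infinite order.

The formula in Proposition \ref{prop:hadamard} combines Rellich's identity with Hadamard's formula for Stokes, or buckling, eigenvalues, for which we refer to \cite{OZ01,Buo16}. Critical metrics for ratios of Laplace eigenvalues are studied in \cite{ESI08}. The passage from a Fredholm property to the countability of critical values follows the scheme of the analytic Morse--Sard theorem of Fu\v c\'ik, Ne\v cas, Sou\v cek and Sou\v cek \cite{FNSS73}. We apply it on a complex deformation of the boundary, the circle $|\tau|=\varrho$, in order to avoid the zeros of $\omega$.

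\subsection{Other geometries}

Discs are the only simply connected smooth domains for which we know that $\cN(\Omega)$ is nonempty. Whether there are others is a question of Schiffer type. The recent counterexamples to Schiffer's conjecture \cite{CLdDP26} suggest that rigidity should not be taken for granted, and Theorem \ref{th:main} does not depend on the answer.

Three situations are not covered by our results. The first is an analytic arc $\Gamma$ in a boundary which is not analytic elsewhere. The second is a domain with holes and an analytic heated wall: the potential $w$ then need not vanish on every component of the boundary. The third is dimension three, where both the stream function and the complex variable are lost.

\end{document}
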